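# Subspace clustering after random projection: a sharp threshold for low-order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take about $m$ Gaussian points on each of $L$ mutually orthogonal $d$-dimensional subspaces, where $L$ and $m$ grow as fixed powers of $d$. Apply a Gaussian random projection to $n\sim\gamma d$ dimensions, with $\gamma>1$. We show that clustering has a sharp threshold at $n=d\log L/\log m$. Above it, a polynomial-time algorithm finds all clusters exactly. Below it, no sum of functions of at most $c\log(mL)$ points predicts whether two points share a subspace with asymptotically smaller mean squared error than a constant. This happens even when all principal angles are preserved to any fixed accuracy, and although a quasi-polynomial algorithm is still exact. We also find the threshold with noise and for uniformly random subspaces. The lower bound concerns this class of statistics, not all polynomial-time algorithms.

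---

Jiao, Shen, Li and Gu [1] proved that Gaussian random projection preserves principal angles. In the later form [2], the result reads as follows. If $n>c_1\varepsilon^{-2}\max\{d,\log L\}$, then with probability at least $1-\mathrm e^{-c_2\varepsilon^2n}$ all principal angles among $L$ subspaces of dimension $d$ are preserved within a factor $1\pm\varepsilon$. A main purpose of such theorems is to justify clustering after compression. This paper studies how many dimensions efficient clustering needs.

**Definition 1. (Projected Data)** Let $\mathcal X_1,\dots,\mathcal X_L\subset\mathbb R^N$ be $d$-dimensional subspaces with orthonormal bases $\mathbf U_l$, and let $\mathbf\Phi\in\mathbb R^{n\times N}$. We observe

$$\mathbf y_i=\frac{\mathbf\Phi\mathbf U_{z_i}\mathbf a_i+\sigma\mathbf e_i}{\sqrt{1+\sigma^2}},\qquad i=1,\dots,M.$$

The hidden labels $z_i$ are uniform on $\{1,\dots,L\}$, $\mathbf a_i\sim\mathcal N(0,\mathbf I_d/d)$, and $\mathbf e_i\sim\mathcal N(0,\mathbf I_n/n)$. They are independent of each other, of $\mathbf\Phi$ and of the subspaces. Put $m=M/L$. *Exact clustering* means finding the partition of the points by label.

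Throughout, $\sigma\ge0$ is fixed, $d\to\infty$, and

$$\frac nd\to\gamma\in(1,\infty),\qquad \frac{\log m}{\log d}\to\alpha\in(0,\infty),\qquad \frac{\log L}{\log m}\to b\in(0,\infty).\tag{1}$$

The threshold is determined in two models. In each, $\overline{\sin^2\theta}$ denotes the expected average squared sine of the principal angles between two of the original subspaces.

- **Model A.** The subspaces are mutually orthogonal, and $\mathbf\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries. Only the $\mathbf y_i$ are observed. Here $\overline{\sin^2\theta}=1$.
- **Model B.** The subspaces are independent and uniformly random, and $d/N$ converges. The matrix $\mathbf\Phi$ is fixed and known, with $\mathbf\Phi\mathbf\Phi^{\mathrm T}=(N/n)\mathbf I$. Here $\overline{\sin^2\theta}=1-d/N$.

When $\sigma=0$, an invertible change of coordinates reduces any known $\mathbf\Phi$ of rank $n$, including a Gaussian one, to the form in Model B. Define

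$$\rho_d=\frac{n\,\overline{\sin^2\theta}}{d\,(1+\sigma^2)^2},\qquad \rho=\lim\rho_d>0,\qquad \chi=\mathbb 1\{z_1=z_2\}.$$

**Definition 2. (Order of a Statistic)** A statistic has order at most $D$ if it has the form

$$f=\sum_{T\subset\{3,\dots,M\},\ |T|\le D}f_T\big(\mathbf y_1,\mathbf y_2,(\mathbf y_i)_{i\in T}\big),$$

where the $f_T$ are arbitrary square-integrable functions.

This class contains all polynomials of degree $D$ in the data. It also contains the $(1,2)$ entry of every degree-$D$ polynomial in a bounded kernel matrix $(K(\mathbf y_i,\mathbf y_j))$. For comparison below, the best constant estimate of $\chi$ has mean squared error $(1-1/L)/L$.

**Theorem 1.** *Assume (1), in Model A or Model B.*

*(a) If $b<\max\{1,\rho\}$, an algorithm with $O(M^2n+M^3)$ arithmetic operations clusters exactly with probability tending to one. Moreover, a statistic $f$ of bounded order satisfies $\mathbb E(f-\chi)^2=o(1/L)$.*

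*(b) If $b>\max\{1,\rho\}$, there is $c>0$ such that, for all large $d$, every statistic $f$ of order at most $c\log M$ satisfies*

$$\mathbb E(f-\chi)^2\ge(1-L^{-c})/L.$$

*(c) For every $b$, an algorithm with $M^{O(\log M)}$ operations clusters exactly with probability tending to one.*

In Model A without noise, the threshold is

$$n=d\,\frac{\log L}{\log m}.$$

To compare it with angle preservation, fix $\varepsilon$, take $\gamma>\max\{1,c_1\varepsilon^{-2}\}$, and take $b>\gamma$. Before projection, a single inner product decides whether two points share a subspace. After projection, every principal angle is preserved within $1\pm\varepsilon$ with high probability, yet part (b) applies. So no bound of the form $n\ge C(d+\log L)$, with a universal $C$, suffices for clustering by statistics of order $o(\log M)$.

The theorem also covers uncompressed data. Model B with $n=N$ and $\sigma=0$ is the fully random model of [4], up to independent rescaling of the points. For $b>1$ its threshold is $d/N=\log m/\log M$.

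The algorithm extends to arbitrary principal angles. Let $\kappa_{ll'}^2$ be the average squared cosine of the principal angles between $\mathcal X_l$ and $\mathcal X_{l'}$.

**Theorem 2.** *Assume (1). Let the subspaces be arbitrary and nonrandom, with $\kappa_{ll'}\le\kappa$ for all $l\ne l'$, where $\kappa$ is fixed. Let $\mathbf\Phi$ have i.i.d. $\mathcal N(0,1/n)$ entries. If*

$$\gamma\big(1-(1+b)\kappa^2\big)>b(1+\sigma^2)^2,\tag{2}$$

*then an algorithm with $O(M^2n+M^3)$ arithmetic operations clusters exactly with probability tending to one.*

The algorithms know the model parameters. We do not treat the boundary $b=\max\{1,\rho\}$, and we do not claim that (2) is sharp for $\kappa>0$.

Earlier analyses of these models give sufficient conditions for particular algorithms. Heckel, Tschannen and Bölcskei [3] exclude false connections in thresholding-based clustering after projection when $\kappa+\sqrt{d/n}\lesssim1/\log M$. Without projection, Soltanolkotabi and Candès [4] exclude them for sparse subspace clustering when $d/N\lesssim\log(m/d)/\log M$. Park, Caramanis and Sanghavi [5] obtain exact clustering when $d/N\lesssim\log m/\log(dM)$. Theorem 1 gives the exact constant in such conditions, together with a converse for low-order statistics. The first step of our main algorithm is the inner-product thresholding of [6].

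Definition 2 is a version of low coordinate degree, studied for testing by Kunisky [7]. Low-degree lower bounds for estimation were developed by Schramm and Wein [8] and by Sohn and Wein [9]. The cancellation in section 3.3 plays the role of the cumulant recursion in [8]. The threshold resembles those for dense subgraphs [10] and for block models with many communities [11]. In those graph models the edges are independent given the labels. Here all inner products form one matrix of rank at most $n$, which may be far smaller than $M$.

## 1 Notation

Bold letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $(x)_j=x(x-1)\cdots(x-j+1)$. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-A})$ for every $A$. All such bounds are uniform in the indices, so polynomially many of them can be combined.

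Given $\mathbf\Phi$, the subspaces and the labels, the points are independent with $\mathbf y_i\sim\mathcal N(0,\mathbf\Sigma_{z_i})$, where

$$\mathbf\Sigma_l=\frac{\mathbf\Sigma_l^0+\sigma^2\mathbf I/n}{1+\sigma^2},\qquad \mathbf\Sigma_l^0=\frac1d\mathbf\Phi\mathbf U_l\mathbf U_l^{\mathrm T}\mathbf\Phi^{\mathrm T}.\tag{3}$$

Write $\mathbf y_B=(\mathbf y_i)_{i\in B}$ and

$$t_{ij}=\sqrt n\,\big(\mathbf y_i^{\mathrm T}\mathbf y_j-\mathbb 1\{i=j\}\big).$$

## 2 Main body of the proofs of Theorem 1 and Theorem 2

We first record how the principal angles enter the covariances. For Gaussian $\mathbf\Phi$ and nonrandom subspaces, put

$$r_{ll'}=1+\frac{n\kappa_{ll'}^2}{d(1+\sigma^2)^2},\qquad \kappa_{ll}=1.$$

In Model A this equals $1+\rho_d\mathbb 1\{l=l'\}$. In Model B we define $r_{ll'}$ by this last expression.

**Lemma 1. (Projected Covariances)** *In these settings, with probability at least $1-\mathrm e^{-d^c}$, for all $l,l'$,*

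$$\|\mathbf\Sigma_l\|\le \frac Cn,\qquad |\operatorname{tr}\mathbf\Sigma_l-1|\le Cd^{-3/4},\qquad |n\operatorname{tr}(\mathbf\Sigma_l\mathbf\Sigma_{l'})-r_{ll'}|\le Cd^{-3/4}.\tag{4}$$

*Proof.* See section 6. □

Write $R$ for the common value of $r_{ll}$. We call a covariance matrix *regular* if it satisfies (4) with $l'=l$. Regularity depends only on the eigenvalues.

**Lemma 2. (Algorithms)**

*(i) Suppose $r_{ll'}\le R'$ for all $l\ne l'$, and $\lim R>(1+b)\lim R'$. Fix $\xi$ strictly between these two numbers. Put $\tau=2\xi\log m$ and $p=\mathbb P(Rg^2>\tau)$, where $g\sim\mathcal N(0,1)$. Then w.o.p., for all $i\ne j$,*

$$W_{ij}:=\frac1{mp}\sum_{a\ne i,j}\mathbb 1\{t_{ia}^2>\tau\}\,t_{ja}^2=r_{z_iz_j}+O(d^{-c}).\tag{5}$$

*(ii) In Model A or B, suppose $b<1$. Let $H_{2q}$ be the monic Hermite polynomial for the standard Gaussian law, with $q$ a sufficiently large constant. Then w.o.p., for all $i\ne j$,*

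$$W'_{ij}:=\frac{\sum_{a\ne i,j}H_{2q}(t_{ia})H_{2q}(t_{ja})}{m\,((2q-1)!!)^2\rho_d^{2q}}=\mathbb 1\{z_i=z_j\}+O(d^{-c}).\tag{6}$$

*(iii) In Model A or B, exact clustering is possible w.o.p. with $M^{O(\log M)}$ operations.*

*Proof.* See section 5. □

**Lemma 3. (Bound on Correlation)** *Let $\mathbf\Sigma_1,\dots,\mathbf\Sigma_L$ be i.i.d., with a law invariant under orthogonal conjugation. Suppose each is regular, with $R=1+\rho_d$, with probability at least $1-\mathrm e^{-d^c}$. Fix $s$ with $1/b<s<\min\{1,1/\rho\}$. Then there is $c'>0$ such that every statistic of order at most $c'\log d$ satisfies*

$$(\mathbb E f\chi)^2\le CL^{-1-s}\,\mathbb Ef^2.\tag{7}$$

*Proof.* See section 3. □

**Proof of Theorem 2.** Take $R'=1+n\kappa^2/(d(1+\sigma^2)^2)$. Condition (2) is then the hypothesis of Lemma 2(i). By (5), w.o.p. $z_i=z_j$ holds exactly when $W_{ij}>(R+R')/2$. All $W_{ij}$ can be computed in $O(M^2n+M^3)$ operations. □

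**Proof of Theorem 1.** For (a), put $F_{ij}=(W_{ij}-1)/\rho_d$ if $b<\rho$, using $R'=1$. Otherwise $b<1$, and we put $F_{ij}=W'_{ij}$. In both cases $F_{ij}=\mathbb 1\{z_i=z_j\}+O(d^{-c})$ w.o.p., so rounding clusters exactly.

For a fixed integer $h$, the statistic $F_{12}^h$ has order at most $h$, and its fourth moment is polynomially bounded in $d$. By Cauchy–Schwarz, the exceptional event contributes less than any inverse power of $d$ to its mean squared error. Hence

$$\mathbb E(F_{12}^h-\chi)^2=O(d^{-2c}/L)+O(d^{-2ch}),$$

which is $o(1/L)$ for large $h$.

For (b), the covariances are i.i.d. and orthogonally invariant in both models. In Model A this holds because the matrices $\mathbf\Phi\mathbf U_l$ are independent Gaussian matrices. Since $b>\max\{1,\rho\}$, an admissible $s$ exists. Lemmas 1 and 3 give

$$\mathbb E(f-\chi)^2\ge\frac1L+\mathbb Ef^2-2\sqrt{CL^{-1-s}\,\mathbb Ef^2}\ge\frac1L-CL^{-1-s}.$$

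This proves (b), because $\log M\asymp\log d$. Part (c) is Lemma 2(iii). □

## 3 Proof of Lemma 3

### 3.1 Problem transformation

We first replace the optimization over $f$ by finite differences of posterior probabilities. For $T\subset\{3,\dots,M\}$, put $\bar T=T\cup\{1,2\}$ and

$$\eta_T=\mathbb E[\chi\mid\mathbf y_{\bar T}],\qquad u_T=\sum_{S\subset T}(-1)^{|T\setminus S|}\eta_S.$$

Then $\eta_T=\sum_{S\subset T}u_S$ and $|u_T|\le2^{|T|}$. The number $\mathbb Eu_T^2$ depends only on $j=|T|$, and we denote it by $\mathbb Eu_j^2$.

**Lemma 4.** *If $M-2\ge4D^2$, then every statistic of order at most $D$ satisfies*

$$(\mathbb Ef\chi)^2\le2\,\mathbb Ef^2\sum_{j=0}^DM^j\,\mathbb Eu_j^2.\tag{8}$$

*Proof.* Averaging $f$ over permutations of $\mathbf y_3,\dots,\mathbf y_M$ keeps $\mathbb Ef\chi$ and does not increase $\mathbb Ef^2$. We may therefore assume that $f$ is the average of $\varphi_T=\varphi(\mathbf y_1,\mathbf y_2,\mathbf y_T)$ over all $D$-sets $T$, with $\varphi$ symmetric in its last $D$ arguments.

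Let $\mathcal F$ be generated by $\mathbf y_1,\mathbf y_2$ and all covariances. Given $\mathcal F$, the remaining points are i.i.d. For $S\subset T$ with $|S|=j$, put

$$\zeta_j=\mathbb E\big(\mathbb E[\varphi_T\mid\mathcal F,\mathbf y_S]\big)^2.$$

As in Hoeffding's variance formula for U-statistics, $\mathbb E\varphi_T\varphi_{T'}=\zeta_{|T\cap T'|}$. Thus $\mathbb Ef^2=\sum_jp_j\zeta_j$, where, with $M'=M-2$,

$$p_j=\binom Dj^2j!\,\frac{(M'-D)_{D-j}}{(M')_D}\ge\binom Dj^2M^{-j}\Big(1-\frac{2D}{M'}\Big)^D\ge\frac12\binom Dj^2M^{-j}.$$

On the other hand, $u_S$ is a function of $\mathbf y_{\bar S}$, so

$$|\mathbb Ef\chi|=|\mathbb E\varphi_T\eta_T|\le\sum_{S\subset T}|\mathbb E\varphi_Tu_S|\le\sum_{j=0}^D\binom Dj\sqrt{\zeta_j\,\mathbb Eu_j^2}.$$

Cauchy–Schwarz with weights $p_j$ gives (8). □

Next we remove irregular covariances. Let $\mathcal R$ be the event that all covariances are regular. Then $\delta=\mathbb P(\mathcal R^c)\le L\mathrm e^{-d^c}$. Define $\tilde\eta_S\in[0,1]$ and $\tilde u_T$ from the law conditioned on $\mathcal R$. We have

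$$\eta_S=\mathbb P(\mathcal R\mid\mathbf y_{\bar S})\,\tilde\eta_S+\mathbb E[\chi\mathbb 1_{\mathcal R^c}\mid\mathbf y_{\bar S}],$$

so $\mathbb E|\eta_S-\tilde\eta_S|\le\delta$. Consequently

$$\mathbb Eu_T^2\le\mathbb E[\tilde u_T^2\mid\mathcal R]+3\cdot4^{|T|}\delta.\tag{9}$$

From here through (15), we work under the conditioned law and drop the tildes. Under that law the covariances are still i.i.d. and orthogonally invariant.

### 3.2 A useful lemma

Let $Q$ be the law of one point. Let $\lambda_B(\mathbf y_B)$ be the density, with respect to $Q^{\otimes B}$, of points that all share one random covariance. In particular $\lambda_B=1$ if $|B|\le1$. Define

$$\omega=1-\frac1R,\qquad \Delta_B=\exp\Big(\frac\omega2\sum_{i<j,\ i,j\in B}t_{ij}^2\Big),\qquad \mathcal G_B=\Big\{\max_{i,j\in B}|t_{ij}|\le\log^2d\Big\}.$$

**Lemma 5. (Local Density)** *Let $k=|B|\le\log d$, with $d$ large. The density $\lambda_B$ exists, and on $\mathcal G_B$,*

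$$\tfrac12R^{-k(k-1)/4}\Delta_B\le\lambda_B\le2R^{-k(k-1)/4}\Delta_B.\tag{10}$$

*For fixed $0<s<1/\rho$,*

$$\int_{\mathcal G_B}\Delta_B^{1+s}\,dQ^{\otimes B}\le\mathrm e^{Ck^2}.\tag{11}$$

*Finally, $\mathbb P(\mathcal G_B^c)\le\mathrm e^{-c\log^4d}$, whatever the labels are.*

*Proof.* See section 4. □

We cannot simply substitute (10) into the posteriors, because (8) multiplies the resulting errors by $M^j$. We first carry out the cancellation in $u_T$ exactly.

### 3.3 Exact cancellation

For a partition $\pi$ with $|\pi|$ blocks, write $\lambda_\pi=\prod_{B\in\pi}\lambda_B$. For $T\subset\{3,\dots,M\}$, define

$$Z_T=\sum_{\pi\text{ of }\bar T}(L)_{|\pi|}\lambda_\pi,\qquad G_T=\sum_{\pi\text{ of }T}(L)_{|\pi|}\lambda_\pi,\qquad G_\emptyset=1.$$

Let $Z'_T$ be the part of $Z_T$ in which $1$ and $2$ share a block. The labels induce a given partition $\pi$ of $\bar T$ with probability $(L)_{|\pi|}L^{-|\bar T|}$. Hence $\mathbf y_{\bar T}$ has density $L^{-|\bar T|}Z_T$ with respect to $Q^{\otimes\bar T}$, and $\eta_T=Z'_T/Z_T$.

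For $S\subset T$, let $r=r(\pi,S)$ be the number of blocks of $\pi$ that meet $\bar S$. Put

$$A_{S,T}=\sum_{\pi\text{ of }\bar T}(L)_r\,(-r)_{|\pi|-r}\,\lambda_\pi.$$

Note that $A_{T,T}=Z_T$. Let $A'_T$ be the part of $A_{\emptyset,T}$ in which $1$ and $2$ share a block. We claim that, for every $S\subset T$,

$$Z_T=\sum_{S\subset V\subset T}A_{S,V}\,G_{T\setminus V},\qquad Z'_T=\sum_{V\subset T}A'_V\,G_{T\setminus V}.\tag{12}$$

To see this, fix a partition $\pi$ of $\bar T$ with $r$ blocks that meet $\bar S$ and $w$ other blocks. It appears on the right once for each choice of which of these $w$ blocks lie in $V$. By Vandermonde's identity, its total coefficient is

$$(L)_r\sum_{i=0}^w\binom wi(-r)_i(L)_{w-i}=(L)_r(L-r)_w=(L)_{|\pi|}.$$

This proves both identities in (12).

Now write $Z'_T=\sum_{S\subset T}u_SZ_T$ and expand the term indexed by $S$ using (12) with that $S$. We get

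$$\sum_{V\subset T}\Big(A'_V-\sum_{S\subset V}u_SA_{S,V}\Big)G_{T\setminus V}=0\qquad\text{for every }T.$$

Since $G_\emptyset=1$, induction on $|T|$ shows that every bracket vanishes. Therefore

$$u_TZ_T=A'_T-\sum_{S\subsetneq T}u_SA_{S,T}.\tag{13}$$

The gain is that a block disjoint from $\bar S$ no longer carries a factor of $L$.

### 3.4 Proof of (7)

Let $1\le D\le\log d-2$, $j=|T|\le D$, and $k=j+2$. We work on $\mathcal G_{\bar T}$, where (10) holds for every subset of $\bar T$.

Fix $S\subset T$ and put $h=|T\setminus S|$. Group the terms of $A_{S,T}$ by the restriction $\pi'$ of $\pi$ to $\bar S$, so that $r=|\pi'|$. Three bounds apply.

- Each $\pi'$ has at most $k^h$ extensions $\pi$.
- We have $|(-r)_{|\pi|-r}|\le k^h$.
- We have $\lambda_\pi/\lambda_{\pi'}\le4^h\Delta_{\bar T}/\Delta_{\bar S}$.

For the last bound, at most $h$ blocks $B$ contain an element of $T\setminus S$. By (10) and $R\ge1$, each contributes a ratio at most $4\Delta_B/\Delta_{B\cap\bar S}$. The pairs occurring in these ratios are distinct, and none lies inside $\bar S$.

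With $a=4(D+2)^2$, it follows that

$$|A_{S,T}|\le a^hZ_S\,\frac{\Delta_{\bar T}}{\Delta_{\bar S}},\qquad |A'_T|\le a^jZ'_\emptyset\frac{\Delta_{\bar T}}{\Delta_{\{1,2\}}}\le2La^j\Delta_{\bar T}.$$

Put $v_T=|u_T|Z_T/(2L\Delta_{\bar T})$. Then (13) gives

$$v_T\le a^j+\sum_{S\subsetneq T}a^{|T\setminus S|}v_S.$$

Let $K=4aD$. We have $v_\emptyset\le1$. For $j\ge1$, induction gives

$$v_T\le K^j\big(\tfrac14+(1+a/K)^j-1\big)\le K^j\big(\tfrac14+\mathrm e^{1/4}-1\big)\le K^j.$$

Thus

$$|u_T|Z_T\le2LK^j\Delta_{\bar T}\qquad\text{on }\mathcal G_{\bar T}.\tag{14}$$

The partition into singletons shows that $Z_T\ge(L)_k\ge(L/2)^k$. We interpolate between (14) and $|u_T|\le2^j$:

$$u_T^2Z_T=|u_T|^{1-s}\big(|u_T|Z_T\big)^{1+s}Z_T^{-s}\le16(4K^2)^jL^{1+s-sk}\Delta_{\bar T}^{1+s}.$$

Multiply by $L^{-k}$ and integrate over $\mathcal G_{\bar T}$. Off this set, use $u_T^2\le4^j$. Lemma 5 gives

$$\mathbb Eu_j^2\le16(4K^2)^jL^{-(1+s)(j+1)}\mathrm e^{C(j+2)^2}+4^j\mathrm e^{-c\log^4d}.\tag{15}$$

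By (9), the same bound holds under the original law, with a smaller $c$. Since $M=mL$,

$$\sum_{j=0}^DM^j\,\mathbb Eu_j^2\le CL^{-1-s}\sum_{j=0}^D\Big(4K^2\mathrm e^{C(D+4)}\,mL^{-s}\Big)^j+(D+1)(4M)^D\mathrm e^{-c\log^4d}.$$

Because $sb>1$, we have $mL^{-s}\le d^{-c_0}$ for some $c_0>0$. Take $D=\lfloor c'\log d\rfloor$ with $c'$ small. Then $K=O(\log^3d)$, and the ratio of the geometric series is at most $1/2$ for large $d$. The last term is $o(L^{-2})$, since $(4M)^D=\mathrm e^{O(\log^2d)}$. Lemma 4 now gives (7). □

## 4 Proof of Lemma 5

### 4.1 Density of the Gram matrix

Fix a regular covariance with eigenvalues $\mu_1,\dots,\mu_n$, and draw $k$ points from it. The matrix $\mathbf E=(t_{ij})$ has the law of

$$\sqrt n\Big(\sum_{a=1}^n\mu_a\mathbf g_a\mathbf g_a^{\mathrm T}-\mathbf I_k\Big),$$

where the $\mathbf g_a\in\mathbb R^k$ are independent standard Gaussian vectors. Give the symmetric $k\times k$ matrices the trace inner product, and let $J=k(k+1)/2$ be their dimension. We show that $\mathbf E$ has a density $p$ with

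$$p(\mathbf E)=\big(1+O(n^{-1/10})\big)(4\pi R)^{-J/2}\exp\Big(-\frac{\|\mathbf E\|_F^2}{4R}\Big),\tag{16}$$

uniformly over regular covariances and $\|\mathbf E\|_F\le\log^3d$.

Let $\mathbf W=\mathbf\Theta+\mathrm i\mathbf T$, with $\mathbf\Theta,\mathbf T$ real symmetric and $\|\mathbf\Theta\|_F\le\log^3d$. The Laplace transform of $\mathbf E$ is

$$\Psi(\mathbf W)=\mathrm e^{-\sqrt n\operatorname{tr}\mathbf W}\prod_a\det(\mathbf I-2\sqrt n\mu_a\mathbf W)^{-1/2}.$$

**Small frequencies.** Suppose $\|\mathbf T\|_F\le n^{1/20}$. Expanding the logarithm and using regularity gives

$$\begin{aligned}\log\Psi(\mathbf W)&=\sqrt n\Big(\sum_a\mu_a-1\Big)\operatorname{tr}\mathbf W+n\sum_a\mu_a^2\operatorname{tr}\mathbf W^2+O\big(n^{-1/2}\|\mathbf W\|_F^3\big)\\&=R\operatorname{tr}\mathbf W^2+O(n^{-1/10}).\end{aligned}\tag{17}$$

**Large frequencies.** The matrix $\mathbf B_a=\mathbf I-2\sqrt n\mu_a\mathbf\Theta$ has eigenvalues in $[1/2,2]$. Put $\mathbf H_a=2\sqrt n\mu_a\mathbf B_a^{-1/2}\mathbf T\mathbf B_a^{-1/2}$, so that $\|\mathbf H_a\|_F\ge\sqrt n\mu_a\|\mathbf T\|_F$. Since $\sum_a\mu_a\ge3/4$ and $\mu_a\le C/n$, at least $cn$ eigenvalues exceed $1/(2n)$. Hence, for every $\mathbf T$,

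$$\frac{|\Psi(\mathbf\Theta+\mathrm i\mathbf T)|}{\Psi(\mathbf\Theta)}=\prod_a\det(\mathbf I+\mathbf H_a^2)^{-1/4}\le\Big(1+\frac{\|\mathbf T\|_F^2}{4n}\Big)^{-cn}.\tag{18}$$

Split the exponent into two halves and use $\int_{\mathbb R^J}(1+\|\mathbf x\|^2)^{-J}d\mathbf x\le\pi^J$. The integral of (18) over $\|\mathbf T\|_F>n^{1/20}$ is then at most $\mathrm e^{-cn^{1/10}}(4\pi^2n)^{J/2}$. This is at most $\mathrm e^{-c'n^{1/10}}$, because $J=O(\log^2d)$.

**Inversion.** By (18), the law of $\mathbf E$ and its exponential tilts by $\mathbf\Theta$ have continuous densities. Fourier inversion gives

$$p(\mathbf E)=(2\pi)^{-J}\int\Psi(\mathbf\Theta+\mathrm i\mathbf T)\,\mathrm e^{-\operatorname{tr}((\mathbf\Theta+\mathrm i\mathbf T)\mathbf E)}\,d\mathbf T.$$

Choose $\mathbf\Theta=\mathbf E/(2R)$. Then

$$R\operatorname{tr}\mathbf W^2-\operatorname{tr}(\mathbf W\mathbf E)=-\frac{\|\mathbf E\|_F^2}{4R}-R\|\mathbf T\|_F^2.$$

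By (17), the small frequencies contribute the right side of (16). By (18), and (17) at $\mathbf T=0$, the large frequencies contribute at most $2\mathrm e^{-c'n^{1/10}}\mathrm e^{-\|\mathbf E\|_F^2/(4R)}$. This is absorbed in the error term, which proves (16).

### 4.2 Proof of (10) and (11)

Estimate (16) survives averaging over regular covariances. It also applies, with $R=1$, to the reference law $\Gamma^{\otimes k}$, where $\Gamma=\mathcal N(0,\mathbf I/n)$.

The reference law and the law of $k$ points sharing a random covariance are both invariant under simultaneous orthogonal transformations of the points. They therefore have the same conditional law given the Gram matrix. So their likelihood ratio $\ell_B$ exists and equals the ratio of the Gram densities. On $\mathcal G_B$, (16) gives

$$\ell_B=\big(1+O(n^{-1/10})\big)R^{-k(k+1)/4}\exp\big(\omega\|\mathbf E\|_F^2/4\big).$$

For a single point this is $dQ/d\Gamma$. Thus $\lambda_B=\ell_B/\prod_{i\in B}\ell_{\{i\}}$. The diagonal entries of $\mathbf E$ cancel, and the total relative error is $O(kn^{-1/10})$. This proves (10).

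By the same estimates, the density of $\mathbf E$ under $Q^{\otimes B}$ is, on $\mathcal G_B$, at most twice the density of independent entries $t_{ii}\sim\mathcal N(0,2R)$ and $t_{ij}\sim\mathcal N(0,1)$ for $i<j$. The integral in (11) is therefore at most

$$2\big(1-(1+s)\omega\big)^{-k(k-1)/4}.$$

Here $1-(1+s)\omega=(1-s\rho_d)/R$, which is bounded away from zero because $s<1/\rho$. This proves (11).

For the last assertion, condition on the covariances and labels. Bernstein's inequality and regularity give $\mathbb P(|t_{ii}|>\log^2d)\le\mathrm e^{-c\log^4d}$. Given $\mathbf y_i$ with $\|\mathbf y_i\|^2\le2$, each $t_{ij}$ with $j\ne i$ is centered Gaussian with bounded variance. It therefore satisfies the same tail bound. A union bound finishes the proof. □

## 5 Proof of Lemma 2

### 5.1 Useful facts

We condition on covariances that satisfy (4), and on labels for which every cluster has size $m+O(m^{0.6})$. Both events hold w.o.p. Call a pair $i\ne j$ *typical* if, for all $l$,

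$$n\begin{pmatrix}\mathbf y_i^{\mathrm T}\mathbf\Sigma_l\mathbf y_i&\mathbf y_i^{\mathrm T}\mathbf\Sigma_l\mathbf y_j\\ \mathbf y_i^{\mathrm T}\mathbf\Sigma_l\mathbf y_j&\mathbf y_j^{\mathrm T}\mathbf\Sigma_l\mathbf y_j\end{pmatrix}=\begin{pmatrix}r_{lz_i}&0\\0&r_{lz_j}\end{pmatrix}+O(d^{-1/3}).\tag{19}$$

Each entry on the left is a Gaussian quadratic form. By (4), its variance is $O(1/d)$ and its mean is the stated value up to $O(d^{-3/4})$. Gaussian hypercontractivity shows that all pairs are typical w.o.p.

Given $\mathbf y_i$ and $\mathbf y_j$, the vectors $(t_{ia},t_{ja})$ for $a\ne i,j$ are independent and centered Gaussian. Their covariance is the left side of (19) with $l=z_a$. In particular, w.o.p. $t_{ia}^2\le\log^2d$ for all $i\ne a$.

### 5.2 Proof of (5)

Condition on a typical pair $i,j$. We have $p=m^{-\xi/R+o(1)}$, so $mp\ge d^c$.

If $z_a\ne z_i$, then

$$\mathbb P(t_{ia}^2>\tau)\le m^{-\xi/R'+o(1)}\le d^{-c}/M.$$

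By independence, w.o.p. at most $\log d$ such indices pass the threshold. They contribute at most $\log^3d$ to the sum in (5).

If $z_a=z_i$, the variance of $t_{ia}$ is $R+O(d^{-1/3})$. Hence $\mathbb P(t_{ia}^2>\tau)=p\,(1+O(d^{-1/3}\log d))$. Write $t_{ja}=\beta t_{ia}+g'$, where $\beta=O(d^{-1/3})$ and $g'$ is independent of $t_{ia}$, with variance $r_{z_iz_j}+O(d^{-1/3})$. The summand in (5) then has mean $p\,(r_{z_iz_j}+O(d^{-1/4}))$, and each of its fixed moments is $O(p)$.

By Rosenthal's inequality, the centered sum of these $m+O(m^{0.6})$ terms has $L^q$ norm $O(\sqrt{mp})$ for every fixed $q\ge2$. It is therefore at most $(mp)^{2/3}$ w.o.p. Dividing by $mp$ proves (5).

### 5.3 Proof of (6)

Let $(X,Y)$ be centered Gaussian with covariance $\mathbf I+\mathbf B$. Then

$$\mathbb E\,\mathrm e^{vX-v^2/2}\,\mathrm e^{wY-w^2/2}=\mathrm e^{(B_{11}v^2+2B_{12}vw+B_{22}w^2)/2}.$$

Comparing coefficients gives

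$$\mathbb EH_{2q}(X)H_{2q}(Y)=\sum_{h=0}^qc_h(B_{11}B_{22})^{q-h}B_{12}^{2h},\qquad c_0=((2q-1)!!)^2,$$

where the $c_h$ depend only on $q$.

Apply this with (19). If $z_a=z_i=z_j$, the mean of the summand in (6) is $c_0\rho_d^{2q}+O(d^{-1/3})$. Otherwise both $B_{11}B_{22}$ and $B_{12}$ are $O(d^{-1/3})$, and the mean is $O(d^{-q/3})$. Choose $q$ so that $Ld^{-q/3}\le1/d$. The conditional mean of $W'_{ij}$ is then as claimed.

The summands are independent, with bounded moments of each fixed order. So every fixed moment norm of the centered $W'_{ij}$ is $O(\sqrt M/m)=O(\sqrt{L/m})$. This is $O(d^{-c})$ because $b<1$. Markov's inequality proves (6), with a smaller $c$.

### 5.4 Proof of (iii)

Let $k=\lceil A\log d\rceil$, with $A$ a large constant. For a $k$-set $B$ and $j\notin B$, put

$$s(B,j)=\frac1k\sum_{a\in B}t_{aj}^2.$$

Let $\phi(B,l)$ be the fraction of $B$ with label $l$. Call $j$ *exceptional* for $B$ if $|s(B,j)-1-\rho_d\phi(B,z_j)|>\rho_d/10$.

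Condition on $\mathbf y_B$, with all pairs in $B$ typical. The vectors $(t_{aj})_{a\in B}$ are independent over $j$. Each is Gaussian, with covariance $\operatorname{diag}(r_{z_az_j})+o(1)$ in operator norm. By Bernstein's inequality, $j$ is exceptional with probability at most $2\mathrm e^{-ck}\le M^{-3}$. The probability that some such $B$ has more than $k$ exceptional indices is at most $M^kM^kM^{-3k}=M^{-k}$.

The algorithm enumerates all $k$-sets $B$ and forms

$$C(B)=\{j\notin B:s(B,j)\ge1+0.7\rho_d\}.$$

It keeps the sets of size at least $m-m^{2/3}$.

Every nonexceptional $j\in C(B)$ has $\phi(B,z_j)\ge0.6$, so all such $j$ have the same label. Thus each kept set differs from one true cluster in $O(m^{2/3})$ elements. Conversely, if $B$ lies in one cluster, then $C(B)$ contains all but $2k$ points of that cluster and is kept.

W.o.p., for every $j$ and $l$,

$$\frac1m\sum_{a\ne j,\ z_a=l}t_{aj}^2=1+\rho_d\mathbb 1\{z_j=l\}+o(1),$$

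by Bernstein's inequality conditional on $\mathbf y_j$. Since all $t_{aj}^2\le\log^2d$, the same holds when cluster $l$ is replaced by a kept set that approximates it. Hence $z_i=z_j$ exactly when some kept set gives both $i$ and $j$ a value above $1+\rho_d/2$. The number of operations is $M^{O(\log M)}$. □

## 6 Proof of Lemma 1

Put $\mathbf G_l=\sqrt n\,\mathbf\Phi\mathbf U_l$, so that $\mathbf\Sigma_l^0=\mathbf G_l\mathbf G_l^{\mathrm T}/(nd)$. In the Gaussian case, $\mathbf G_l$ is a $1$-Lipschitz function of the standard Gaussian matrix $\sqrt n\,\mathbf\Phi$. In Model B, it is a $1$-Lipschitz function of $\sqrt N\,\mathbf O_l$, where the $\mathbf O_l$ are independent and Haar distributed on $SO(N)$.

These underlying laws, and their products, satisfy a logarithmic Sobolev inequality with a universal constant [13]. By [12], every smooth $F$ then satisfies

$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_{L^q},\qquad q\ge2.\tag{20}$$

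For unit vectors $\mathbf u,\mathbf v$, the variable $\mathbf u^{\mathrm T}\mathbf G_l\mathbf v$ is thus centered and sub-Gaussian with a universal constant. The usual net argument gives $\|\mathbf G_l\|\le C\sqrt d$ with probability $1-\mathrm e^{-cd}$. It gives the same bound in $L^q$ for $q\le d$. This proves the first inequality in (4).

Next consider

$$F_1=\operatorname{tr}\mathbf\Sigma_l^0=\frac{\|\mathbf G_l\|_F^2}{nd},\qquad F_2=n\operatorname{tr}(\mathbf\Sigma_l^0\mathbf\Sigma_{l'}^0)=\frac{\|\mathbf G_l^{\mathrm T}\mathbf G_{l'}\|_F^2}{nd^2}.$$

With $g=\max\{\|\mathbf G_l\|,\|\mathbf G_{l'}\|\}$, their gradients have norms at most $Cg\sqrt d/(nd)$ and $Cg^3\sqrt d/(nd^2)$. Both are $O(1/d)$ in $L^q$ for $q=d^{1/4}$. By (20) and Markov's inequality, each of $F_1,F_2$ lies within $d^{-3/4}$ of its mean, except with probability $\mathrm e^{-d^{1/4}}$.

It remains to compute the means. In both cases $\mathbb E\mathbf\Sigma_l^0=\mathbf I/n$, so $\mathbb EF_1=1$. For Gaussian $\mathbf\Phi$, Wick's formula gives

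$$\mathbb EF_2=1+(n+1)\kappa_{ll'}^2/d.$$

In Model B, independence gives $\mathbb EF_2=1$ for $l\ne l'$. For $l=l'$, let $\mathbf P$ be a uniformly random rank-$d$ orthogonal projector in $\mathbb R^N$. Its entries satisfy

$$\mathbb EP_{11}^2=\frac{d(d+2)}{N(N+2)},\qquad \mathbb EP_{12}^2=\frac{d(N-d)}{N(N+2)(N-1)}.$$

Therefore

$$\mathbb EF_2=\frac{N^2}{nd^2}\Big(n\,\mathbb EP_{11}^2+n(n-1)\,\mathbb EP_{12}^2\Big)=1+\frac nd\Big(1-\frac dN\Big)+O(1/d).$$

Finally, (3) and the estimate for $F_1$ give

$$n\operatorname{tr}(\mathbf\Sigma_l\mathbf\Sigma_{l'})=1+\frac{F_2-1}{(1+\sigma^2)^2}+O(d^{-3/4}).$$

A union bound over the polynomially many pairs $l,l'$ completes the proof. □
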